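\documentclass[12pt]{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{center}
\textbf{\large A Direct Proof of the Support Theorem\\ for the Arad-Rubinstein Game}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} Consider a discrete Colonel Blotto game in which the number of battlefields is even and divides the players' common budget, and in which a tie pays each player a fixed fraction of a win. Ewerhart and Ka\'zmierowski (2024) proved that every allocation with no bid above twice the average is played in some equilibrium. Their proof modifies a base equilibrium separately for each allocation. This note obtains all of these allocations at once from a single rule. Subject to the cap of twice the average, bid uniformly at random on half of the battlefields, and then spend the remaining budget uniformly at random on the other half. An additional argument extends the theorem to an odd number of battlefields, under the same conditions on the budget and on ties.

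\section{Preliminaries}

\subsection{Introduction}

A Colonel Blotto game asks two players to spread a budget over several battlefields, each of which goes to the higher bidder. In the experiment of Arad and Rubinstein (2012), there are 120 indivisible units and six battlefields, and a tied battlefield goes to nobody. Ewerhart and Ka\'zmierowski (2024), henceforth EK, embedded this game in a family with $N$ units, $K$ battlefields, and a payoff of $\alpha/2$ per tie. Their main theorem shows how little equilibrium play rules out. If $K$ is even, $K$ divides $N$, and $\alpha\in[0,2]$, then each allocation whose bids are all at most $2N/K$ has positive probability in some equilibrium (EK, Prop.~2). We call this the \emph{support theorem}.

\subsection{Contribution}

We prove the support theorem by writing down one mixed strategy. A player draws two vectors, each half as long as an allocation. The first is uniform, and the second is uniform among the vectors that have the same total as the first. She bids the first vector on one half of the battlefields and the mirror image of the second on the other half. The only link between the halves is the budget constraint, so every allocation that respects the cap can occur. Nothing has to be adjusted to a target allocation, and uniformity of the marginals takes one line to check.

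The simplification lies in this construction. The step from uniform marginals to equilibrium is the known one, and we include it in full. As a by-product, we show that the support theorem stays true for odd $K$ when its other hypotheses are kept.

\subsection{Related literature}

The game goes back to Borel (1921). Hart (2008) found optimal strategies for the symmetric discrete game with $\alpha=1$, where uniform marginals yield an equilibrium if $K$ divides $N$. EK noticed that they continue to do so under other tie-breaking rules. To prove the support theorem, they arranged the battlefields in complementary pairs and then exchanged two allocations in the support for two others. Theirs is the only earlier proof known to us.

The closest construction comes from statistics. Bubenik and Holbrook (2007) studied continuous uniform variables that sum to zero. Their technique of \emph{redistribution} redraws two independent coordinates conditionally on their sum. They obtained full support by applying it along a cycle of pairs, permuting the coordinates at random, and using a rearrangement lemma for partial sums (their Lemmas 4 and 7 and Theorems 6 and 8). The idea of redrawing conditionally on a sum is therefore not new, and for $K=4$ our strategy is the discrete analogue of the distribution in their Theorem~6. What we add is that one redraw of an entire half gives full support immediately, without the cycle, the permutation, or the rearrangement lemma.

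\subsection{Overview of the paper}

Section 2 fixes the notation. Section 3 states and proves the main result. Section 4 relaxes the assumptions, and Section 5 concludes. The Appendix is needed only for odd $K$.

\section{The model}

\subsection{Setup and notation}

Let $N\geq1$ and $K\geq2$ be integers. In the game $\mathcal B_\alpha(N,K)$, two players simultaneously pick allocations from
\[
S=\{s\in\{0,\ldots,N\}^K : s_1+\cdots+s_K=N\}.
\]
A player who picks $s$ against $s'$ receives
\[
\pi(s,s')=\#\{k:s_k>s'_k\}+\frac{\alpha}{2}\cdot\#\{k:s_k=s'_k\}.
\]
Put $m=N/K$, and let
\[
S^*=\{s\in S : s_k\leq 2m\text{ for all }k\}.
\]
The sum of the entries of a vector $u$ is written $T(u)$.

\subsection{Assumptions}

The assumptions are those of EK, except that the bound $\alpha\leq2$ is omitted.

\begin{assumption}
$K=2L$ for an integer $L$.
\end{assumption}

\begin{assumption}
$m$ is an integer.
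\end{assumption}

\begin{assumption}
$\alpha\geq0$.
\end{assumption}

\subsection{Equilibrium concept}

A mixed strategy $\sigma$ is a probability distribution on $S$, and payoffs are extended by taking expectations. We call $\sigma$ a \emph{symmetric equilibrium strategy} if every allocation in its support is a best response to $\sigma$. It has \emph{uniform marginals} if the bid on each battlefield is uniform on $\{0,\ldots,2m\}$.

\section{The equilibrium set}

\subsection{One equilibrium for all capped allocations}

The following result contains the support theorem.

\begin{proposition}
Under Assumptions 1--3, $\mathcal B_\alpha(N,K)$ has a symmetric equilibrium strategy with uniform marginals whose support is exactly $S^*$. In particular, each allocation with all bids at most $2N/K$ has positive probability in an equilibrium.
\end{proposition}

\begin{proof}
Let $Q=\{0,\ldots,2m\}^L$. Draw $u$ uniformly from $Q$, draw $v$ uniformly from the elements of $Q$ with $T(v)=T(u)$, and play
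\begin{equation}\label{eq:play}
(u_1,\ldots,u_L,\;2m-v_1,\ldots,2m-v_L).
\end{equation}
Call the resulting distribution $\sigma$.

\smallskip
\emph{Support.} Every vector in $\{0,\ldots,2m\}^K$ has the form \eqref{eq:play} for a unique pair $(u,v)\in Q^2$, and its total is $N+T(u)-T(v)$. It therefore lies in $S^*$ if and only if $T(u)=T(v)$, that is, if and only if it can be drawn.

\smallskip
\emph{Marginals.} Fix $w\in Q$, and let $n$ be the number of elements of $Q$ with total $T(w)$. Then
\begin{equation}\label{eq:redraw}
\Pr(v=w)=\frac{n}{|Q|}\cdot\frac1n=\frac1{|Q|}.
\end{equation}
So $v$, like $u$, is uniform on $Q$, and $\sigma$ has uniform marginals.

\smallskip
\emph{Equilibrium.} Against a uniform marginal, a bid $b\leq2m$ earns $(b+\alpha/2)/(2m+1)$. A bid $b\geq2m+1$ earns $1$, which is at most that expression because $\alpha\geq0$. Summing over the battlefields gives
\begin{equation}\label{eq:bound}
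\pi(s,\sigma)\leq\frac{N+K\alpha/2}{2m+1}\qquad\text{for all }s\in S,
\end{equation}
with equality for $s\in S^*$. Hence every allocation in the support of $\sigma$ is a best response to $\sigma$.
\end{proof}

\subsection{Discussion}

Up to the order of the battlefields, the base strategy of EK is \eqref{eq:play} with $v=u$. That choice imposes $L$ equations where the budget requires only one, and so it misses part of $S^*$ as soon as $L\geq2$. The exchange in their proof repairs this for one allocation $s$ at a time. One finds two vectors to remove and a companion to insert along with $s$, and then verifies that the companion is feasible and that the marginals are preserved. With $T(v)=T(u)$ in place of $v=u$, no allocation is missed, and identity \eqref{eq:redraw} replaces the whole exchange.

An equilibrium with support $S^*$ could also be assembled by averaging the strategies of EK over all $s\in S^*$. Here it is available from the outset, in closed form. If $n(t)$ counts the elements of $Q$ with total $t$, then
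\[
\sigma(s)=\frac{1}{(2m+1)^L\,n(s_1+\cdots+s_L)}\qquad(s\in S^*).
\]

The last step of the proof is the calculation in EK's Lemma A.1. It applies to any mixed strategy with uniform marginals, whatever the parity of $K$. In particular, it covers their canonical equilibrium (EK, Prop.~1), which plays $(j,2m-j,\ldots,j,2m-j)$ with $j$ uniform on $\{0,\ldots,2m\}$.

\subsection{Illustration}

The Arad-Rubinstein game is the case $L=3$, $m=20$, and $\alpha=0$.

\begin{corollary}
In $\mathcal B_0(120,6)$, choose the first three bids independently and uniformly from $\{0,\ldots,40\}$. Then choose uniformly among the ways of placing the remaining units on the last three battlefields with at most $40$ on each. This is a symmetric equilibrium strategy with payoff $120/41$, and it uses every allocation with no bid above $40$.
\end{corollary}

\begin{proof}
This is the strategy \eqref{eq:play}, and the payoff is given by \eqref{eq:bound}.
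\end{proof}

For example, the opening bids $(31,31,31)$ leave 27 units, which can be placed in $\binom{29}{2}=406$ ways. Thus $(31,31,31,23,2,2)$ has probability $1/(41^3\cdot406)$.

\section{Extensions}

\subsection{Odd number of battlefields}

For odd $K$, EK (Prop.~5) deduced from Dziubi\'nski (2017) that an equilibrium with uniform marginals exists, but they stated the support theorem only for even $K$. The parity restriction can be removed.

\begin{proposition}
Let $K\geq3$ be odd, and let Assumptions 2 and 3 hold. Then each $s\in S^*$ has positive probability in some equilibrium of $\mathcal B_\alpha(N,K)$. If $(N,K)\neq(3,3)$, there is even a symmetric equilibrium strategy with uniform marginals and support $S^*$.
\end{proposition}

\begin{proof}
The argument is given in the Appendix.
\end{proof}

The exception in the second statement is necessary. For $N=K=3$, uniform marginals require that the expected number of bids equal to $1$ be one. Every element of $S^*$ has at least one such bid, and $(1,1,1)$ has three, so $(1,1,1)$ must have probability zero.

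\subsection{A weaker divisibility condition}

The proof of Proposition 1 uses only that $2m$ is an integer. For even $K$ and $\alpha\geq0$, the proposition therefore holds whenever $K/2$ divides $N$. EK (Sec.~7.2) made the corresponding remark about their canonical equilibrium.

\section{Conclusion}

For an even number of battlefields, the budget constraint says that one half of an allocation and the mirror image of the other half have equal totals. Two uniform vectors can be coupled so that they obey this equation and are otherwise unrestricted. Together with the usual payoff calculation, this is all that the support theorem requires.

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition 2]
By \eqref{eq:bound}, every mixed strategy with uniform marginals is a symmetric equilibrium strategy. For $(N,K)\neq(3,3)$, it is thus enough to construct one with support $S^*$. Subtract $m$ from each bid and put $I=\{-m,\ldots,m\}$, so that $S^*$ becomes the set of vectors in $I^K$ with total zero.

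\smallskip
\emph{A distribution on triples.} Let $H=\{(a,b,c)\in I^3:a+b+c=0\}$, and let $\rho$ be the distribution on $H$ proportional to the weight $\max\{|a|,|b|,|c|\}$.\footnote{This is a lattice version of the classical hexagonal solution of the continuous game (see Gross and Wagner, 1950). Bubenik and Holbrook (2007) credit the same density to Robson in the context of sampling. Combining one triple with complementary pairs, as below, is also a known device; see their Section 2.4.} Fix $a\in\{0,\ldots,m\}$. Then $b$ ranges from $-m$ to $m-a$. The $a+1$ points with $-a\leq b\leq0$ have weight $a$. On each side of this range, the weights are $a+1,\ldots,m$. The total weight is
\[
a(a+1)+2\sum_{r=a+1}^{m}r=m(m+1),
\]
which does not depend on $a$. Since $\rho$ is invariant under negation and under permutations of the coordinates, its three marginals are uniform on $I$. Its support is $H\setminus\{0\}$.

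\smallskip
\emph{The case $K=2L+1\geq5$.} Draw $(a,b,c)$ from $\rho$ and, independently, draw $w$ uniformly from $I^{L-1}$. Each of $(a,w)$ and $(b,-w)$ is uniform on $I^L$. Given these draws, choose $y$ and $z$ independently and uniformly among the elements of $I^L$ with totals $a+T(w)$ and $b-T(w)$, respectively. By the calculation in \eqref{eq:redraw}, both $y$ and $z$ are uniform on $I^L$. Hence $(y,z,c)$ has total zero and uniform marginals.

Now fix any $(y,z,c)\in I^L\times I^L\times I$ with total zero, and put $A=T(y)$ and $B=T(z)$. Every integer $t$ with $|t|\leq(L-1)m$ is a possible value of $T(w)$. So $(y,z,c)$ can be drawn provided that some such $t$ satisfies $(A-t,B+t,c)\in H\setminus\{0\}$. The intervals
\[
[A-m,\,A+m],\qquad[-B-m,\,-B+m],\qquad[-(L-1)m,\,(L-1)m]
\]
meet pairwise, because $|A+B|=|c|\leq m$ and $|A|,|B|\leq Lm$. The largest of their left endpoints is therefore an integer $t$ that lies in all three, and $(A-t,B+t,c)\in H$. If this triple is zero, move $t$ to an adjacent integer in the third interval, which exists because $L\geq2$. The triple then becomes $\pm(1,-1,0)\in H\setminus\{0\}$.

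\smallskip
\emph{The case $K=3$ and $m\geq2$.} Only the origin is missing from the support of $\rho$. Take $\varepsilon>0$ smaller than every positive probability of $\rho$. Remove mass $\varepsilon$ from each of
\[
(0,1,-1),\qquad(2,0,-2),\qquad(1,-1,0),
\]
and add mass $\varepsilon$ to each of
\[
(0,0,0),\qquad(2,-1,-1),\qquad(1,1,-2).
\]
In each coordinate, the two lists contain the same three values. The marginals thus remain uniform, and the support is now all of $H$.

\smallskip
\emph{The case $N=K=3$.} Return to the original bids. Here $\rho$ is uniform on the six permutations of $(0,1,2)$. It is a symmetric equilibrium strategy and covers all of $S^*$ except $e=(1,1,1)$. Against $e$, the allocation $e$ earns $3\alpha/2$, a permutation of $(0,1,2)$ earns $1+\alpha/2$, and a permutation of $(3,0,0)$ earns $1$. If $\alpha\geq1$, then $(e,e)$ is an equilibrium. If $0\leq\alpha\leq1$, then $\rho$ is a best response to $e$, while $e$ is a best response to $\rho$ by \eqref{eq:bound}, so $(e,\rho)$ is an equilibrium.
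\end{proof}

\section*{References}

\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{6pt}

Arad, A. and Rubinstein, A. (2012). Multi-dimensional iterative reasoning in action: The case of the Colonel Blotto game. \emph{Journal of Economic Behavior \& Organization} 84, 571--585.

Borel, \'E. (1921). La th\'eorie du jeu et les \'equations int\'egrales \`a noyau sym\'etrique. \emph{Comptes Rendus de l'Acad\'emie des Sciences} 173, 1304--1308.

Bubenik, P. and Holbrook, J. (2007). Densities for random balanced sampling. \emph{Journal of Multivariate Analysis} 98. Results are numbered as in arXiv:math/0608737.

Dziubi\'nski, M. (2017). The spectrum of equilibria for the Colonel Blotto and the Colonel Lotto games. \emph{International Journal of Game Theory} 46.

Ewerhart, C. and Ka\'zmierowski, S. (2024). An equilibrium analysis of the Arad-Rubinstein game. arXiv:2403.17139, version of March 2024.

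Gross, O. and Wagner, R. (1950). A continuous Colonel Blotto game. RAND Research Memorandum RM-408.

Hart, S. (2008). Discrete Colonel Blotto and General Lotto games. \emph{International Journal of Game Theory} 36, 441--460.

\endgroup

\end{document}
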